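\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seq}{^{(s)}}
\newcommand{\mH}{\mu_{\mathrm{H}}}
\newcommand{\mL}{\mu_{\mathrm{L}}}
\newcommand{\rH}{\rho_{\mathrm{H}}}
\newcommand{\rL}{\rho_{\mathrm{L}}}

\title{A short proof of the QED limit of the delay probability\\ in many-server systems with customer slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

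\begin{abstract}
In the threshold slowdown system, a Markovian queue with $s$ servers, customers who have waited are served at a lower rate than customers who have not. Selen, Adan, Kulkarni and van Leeuwaarden studied the regime in which the load at the low rate is $1-\beta/\sqrt{s}$ and the ratio of the rates is $1+\gamma/\sqrt{s}$, for fixed $\beta,\gamma>0$. They stated that the stationary delay probability converges to a limit between two explicit constants in $(0,1)$. We obtain their bounds from one balance equation per level, without couplings or diffusion processes. Their argument does not address the existence of the limit, and we prove it by a short change-of-measure argument. This also identifies the two-dimensional process limit, which they left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A customer who is kept waiting may need more service as a result. Intensive care is the standard example: patients who are admitted late tend to stay longer \cite{CFE}. Longer stays then delay further admissions, a feedback that Selen, Adan, Kulkarni and van Leeuwaarden \cite{SAKL} call the snowball effect. For a large system near full load, one would like to know what fraction of the customers ends up waiting. The main limit theorem of \cite{SAKL} concerns this fraction, and we give a short and complete proof of it.

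\subsection{The threshold model in heavy traffic}\label{subsec:threshold}

The system has $s$ servers, an unlimited waiting room and Poisson arrivals of rate $\lambda$. Service times are exponential, with rate $\mH$ for a customer who finds a free server and rate $\mL<\mH$ for one who does not. Put $\rH=\lambda/(s\mH)$ and $\rL=\lambda/(s\mL)$. For $\rL<1$, let $W=W\seq$ be the stationary waiting time. The Quality-and-Efficiency-Driven (QED) type regime of \cite{SAKL} fixes $\mL,\beta,\gamma>0$ and takes
\begin{equation}\label{eq:scaling}
\lambda=s\mL(1-\beta/\sqrt{s}),\qquad \mH=\mL(1+\gamma/\sqrt{s}),\qquad s>\beta^2 .
\end{equation}
With $\phi$ and $\Phi$ the standard normal density and distribution function, write
\[
\alpha(b)=\Bigl(1+b\,\frac{\Phi(b)}{\phi(b)}\Bigr)^{-1}\in(0,1),\qquad b>0 .
\]
The result in question, \cite[Corollary~5.6]{SAKL}, says that under \eqref{eq:scaling}
\begin{equation}\label{eq:claim}
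p=\lim_{s\to\infty}\Prob(W\seq>0)\ \text{ exists,}\qquad\text{and}\qquad \alpha(\beta+\gamma)\le p\le\alpha(\beta).
\end{equation}
We prove both assertions in Theorem~\ref{thm:main}. The numerical algorithm of \cite{SAKL} for finite $s$ is a separate contribution, which we neither use nor revisit.

\subsection{On the relation with earlier work}\label{subsec:earlier}

The proof in \cite{SAKL} has four steps. A customer-by-customer coupling, adapted from Chan, Farias and Escobar \cite{CFE}, places the system between the \emph{fast} and \emph{slow} $M/M/s$ systems, with rates $\mH$ and $\mL$. Stone's theorem gives a diffusion limit for each of these. The stationary densities of the two diffusions are then computed. Finally, the interchange of limits of Halfin and Whitt \cite{HW} carries the result back to the queues. These steps bound the lower and upper limits of $\Prob(W\seq>0)$. As the two bounds differ, they do not show convergence, for which \cite{SAKL} gives numerical evidence. Finding the limit of the slowdown process itself is posed as an open problem in \cite[Section~2.3]{SAKL}.

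We know of no later proof of \eqref{eq:claim}. D'Auria, Adan, Bekker and Kulkarni \cite{DABK} determine the stationary waiting time for a fixed number of servers and a positive delay threshold. Perry and Yu \cite{PY} prove a many-server limit with memory, and an interchange of limits, for a different model in which service and patience times are dependent.

Our techniques have well-known sources. Comparing a non-Markovian queue length with a birth--death process through conditional transition rates goes back at least to Smith and Whitt \cite{SW}; see also \cite{Whitt}. The Poisson calculation in Corollary~\ref{cor:bounds} is that of \cite[Proposition~1]{HW}. Appendix~\ref{app:limit} follows the martingale method surveyed in \cite{PTW}. The idea of combining a Girsanov shift with the ergodic theorem, used in Appendix~\ref{app:unique}, comes from the theory of stochastic equations with memory \cite{BM,HMS}.

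\subsection{Structure of the paper}

Section~\ref{sec:key} explains the two ideas of the proof, and Section~\ref{sec:model} sets up the Markov chain. Section~\ref{sec:bounds} gives bounds for finite $s$. Section~\ref{sec:qed} passes to the limit, and Section~\ref{sec:conclusion} concludes. The two lemmas needed for the existence of the limit are proved in the appendices.

\section{Key features of the proof}\label{sec:key}

\subsection{One equation per level}

The number of customers is not a Markov process, but it moves in unit steps. Its stationary distribution is therefore that of a birth--death process, in which the service rate at each level is some average of $\mL$ and $\mH$. We do not need to know these averages, because the delay probability is monotone in each of them. This observation and Stirling's formula replace all four steps of the earlier proof; see Lemma~\ref{lem:cut} and Corollary~\ref{cor:bounds}.

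\subsection{A fading memory}

For convergence we keep track of the fraction of servers occupied by non-delayed customers. In the limit this fraction has no noise of its own. It is an exponentially weighted average of the past time during which some server was free. Hence two copies of the limit process can be held at the same queue length forever, using an extra drift that decays exponentially. Such a drift preserves null sets, so the two copies cannot have different deterministic long-run fractions of busy time.

\section{Model description}\label{sec:model}

Let $X(t)$ count all customers present at time $t$, and let $Y(t)$ count the non-delayed ones. The pair $(X,Y)$ is a Markov chain on the integer pairs $(i,j)$ with $0\le j\le i\wedge s$. From $(i,j)$ it jumps
\begin{itemize}
\item to $(i+1,\,j+\ind{i<s})$ at rate $\lambda$;
\item to $(i-1,\,j-1)$ at rate $j\mH$;
\item to $(i-1,\,j)$ at rate $((i\wedge s)-j)\mL$.
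\end{itemize}
Every state leads to $(0,0)$, and $(0,0)$ leads to $(i,j)$ by $i+s-j$ arrivals followed by $s-j$ departures of non-delayed customers. So the chain is irreducible. Its rates are bounded, and outside the finite set $\{i<s\}$ the drift of $X$ is at most $\lambda-s\mL$. By Foster's criterion it is ergodic when $\rL<1$. Poisson arrivals see time averages, so in stationarity $\Prob(W>0)=\Prob(X\ge s)$.

\section{Bounding the stationary distribution}\label{sec:bounds}

For $0<\rho<1$, let $N$ be Poisson with mean $s\rho$ and define
\begin{equation}\label{eq:omega}
\omega_s(\rho)=(1-\rho)\,\frac{\Prob(N<s)}{\Prob(N=s)} .
\end{equation}

\begin{lemma}\label{lem:cut}
If $\rL<1$, then in stationarity
\[
\omega_s(\rL)\le\frac{\Prob(X<s)}{\Prob(X\ge s)}\le\omega_s(\rH)
\qquad\text{and}\qquad
\E|X-s|\le s(1-\rH)+\frac{1}{1-\rL}.
\]
\end{lemma}

\begin{proof}
Let $\pi_i=\Prob(X=i)$. In every state with $i$ customers, the total departure rate lies between $(i\wedge s)\mL$ and $(i\wedge s)\mH$. Balancing the flow between levels $i-1$ and $i$ thus gives
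\begin{equation}\label{eq:cut}
\lambda\pi_{i-1}=(i\wedge s)\,m_i\,\pi_i\quad\text{for some } m_i\in[\mL,\mH],\qquad i\ge1 .
\end{equation}
Expressing each $\pi_i$ in terms of $\pi_s$, we find
\[
\frac{\Prob(X<s)}{\Prob(X\ge s)}
=\Bigl(\sum_{i<s}\ \prod_{k=i+1}^{s}\frac{km_k}{\lambda}\Bigr)\Big/\Bigl(\sum_{i\ge s}\ \prod_{k=s+1}^{i}\frac{\lambda}{sm_k}\Bigr).
\]
The right side increases in every $m_k$. When all $m_k$ equal $\lambda/(s\rho)$, the numerator is $\Prob(N<s)/\Prob(N=s)$ and the denominator is $1/(1-\rho)$. This proves the first claim.

Summing \eqref{eq:cut} over $i\ge1$ gives $\lambda\le\mH\E[X\wedge s]$, that is, $\E(s-X)^+\le s(1-\rH)$. Summing it over $i>n$, for $n\ge s$, gives $\Prob(X>n)\le\rL\Prob(X\ge n)$. Hence $\E(X-s)^+\le\sum_{k\ge1}\rL^k$, and the second claim follows.
\end{proof}

\begin{remark}
We do not need the transient ordering of \cite[Lemma~5.1]{SAKL}, but the same bounds on the departure rate yield it. Give the slowdown and slow systems the same initial level and the same arrivals. While the levels agree, let each departure from the slow system coincide with one from the slowdown system. While they differ, let departures be independent. Since the steps have size one, the slowdown system never rises above the slow system. In the same way, the fast system never rises above the slowdown system.
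\end{remark}

\section{The QED-type limit}\label{sec:qed}

From now on assume \eqref{eq:scaling}, and choose the time unit so that $\mL=1$. Define the scaled process $Z\seq=(D\seq,U\seq)$ by
\[
D\seq(t)=\frac{X\seq(t)-s}{\sqrt{s}},\qquad U\seq(t)=\frac{Y\seq(t)}{s}.
\]

\begin{corollary}\label{cor:bounds}
All limit points of $\Prob(W\seq>0)$ lie in $[\alpha(\beta+\gamma),\alpha(\beta)]$. Moreover, in stationarity $\E|D\seq(0)|\le\beta+\gamma+1/\beta$.
\end{corollary}

\begin{proof}
Suppose that $\sqrt{s}(1-\rho)\to b>0$ in \eqref{eq:omega}. The central limit theorem gives $\Prob(N<s)\to\Phi(b)$, and Stirling's formula gives
\[
\sqrt{s}\,\Prob(N=s)\sim(2\pi)^{-1/2}\,\e^{s(1-\rho+\log\rho)}\to\phi(b).
\]
Thus $(1+\omega_s(\rho))^{-1}\to\alpha(b)$. Now apply Lemma~\ref{lem:cut}, where $1-\rL=\beta/\sqrt{s}$ and $1-\rH=(\beta+\gamma)/(\sqrt{s}+\gamma)$.
\end{proof}

At this point we have the whole part of \eqref{eq:claim} that the argument of \cite{SAKL} establishes. It remains to show that there is only one limit point. With $x^-=\max(-x,0)$, consider the equations
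\begin{equation}\label{eq:sde}
\dd D=(D^--\beta-\gamma U)\,\dd t+\sqrt2\,\dd B,\qquad
\dd U=(\ind{D<0}-U)\,\dd t .
\end{equation}
A \emph{solution} is a continuous process $Z=(D,U)$ in $\mathbb{R}\times[0,1]$, adapted to some filtration $(\F_t)$, that satisfies \eqref{eq:sde} in integral form for an $(\F_t)$-Brownian motion $B$. Convergence of processes is meant in the Skorokhod topology. The next two lemmas are proved in Appendices~\ref{app:limit} and~\ref{app:unique}.

\begin{lemma}\label{lem:limit}
If the variables $D\seq(0)$ are tight, then every subsequence of $(Z\seq)$ has a further subsequence that converges in distribution to a solution of \eqref{eq:sde}. Almost surely, this solution spends zero time in $\{D=0\}$.
\end{lemma}

\begin{lemma}\label{lem:unique}
\textup{(i)} From each $z\in\mathbb{R}\times[0,1]$ there is a solution of \eqref{eq:sde}, and its law $\Prob_z$ is unique. For any solution, the law of $Z(t+\cdot)$ given $\F_t$ is $\Prob_{Z(t)}$.

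\textup{(ii)} The probability $\Prob(D(0)\ge0)$ is the same for all stationary solutions.
\end{lemma}

\begin{theorem}\label{thm:main}
Under the scaling \eqref{eq:scaling}, with $\beta,\gamma>0$ fixed, $\Prob(W\seq>0)$ converges as $s\to\infty$ to a limit $p$, and
\[
0<\Bigl(1+(\beta+\gamma)\frac{\Phi(\beta+\gamma)}{\phi(\beta+\gamma)}\Bigr)^{-1}\le p\le\Bigl(1+\beta\frac{\Phi(\beta)}{\phi(\beta)}\Bigr)^{-1}<1 .
\]
\end{theorem}

\begin{proof}
Start each system in stationarity. By Corollary~\ref{cor:bounds} and Lemma~\ref{lem:limit}, every subsequence has a further subsequence along which $Z\seq$ converges to a solution $Z$, necessarily stationary. We have $\Prob(D(0)=0)=\E\int_0^1\ind{D(t)=0}\,\dd t=0$. So along this subsequence
\[
\Prob(W\seq>0)=\Prob(D\seq(0)\ge0)\to\Prob(D(0)\ge0).
\]
By Lemma~\ref{lem:unique}(ii) the right side does not depend on the subsequence. Hence the whole sequence converges, and Corollary~\ref{cor:bounds} bounds its limit.
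\end{proof}

The same lemmas answer the question of \cite[Section~2.3]{SAKL}.

\begin{corollary}
Under \eqref{eq:scaling} with $\mL=1$, if $Z\seq(0)$ converges in distribution, then $Z\seq$ converges in distribution to the solution of \eqref{eq:sde} with the limiting initial law.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:unique}(i), all the subsequential limits in Lemma~\ref{lem:limit} have the same law.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The QED bounds on the delay probability use only the fact that each busy server works at a rate between $\mL$ and $\mH$, and they follow from flow balance between adjacent levels. The particular rule that assigns the rates matters for convergence. In the limit \eqref{eq:sde} the snowball effect is explicit: while all servers are busy $U$ decays, which weakens the downward drift of the queue. The limiting delay probability is the stationary probability of $\{D\ge0\}$ for this process. We have not obtained a closed form for it.

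\appendix

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

We use the martingale central limit theorem \cite[Theorem~7.1.4]{EK} in the following form. \emph{Let $M\seq$ be square-integrable martingales that start at zero, with jumps bounded by constants tending to zero. If their predictable quadratic variations are continuous and $\langle M\seq\rangle(t)\to2t$ in probability for each $t$, then $M\seq/\sqrt2$ converges in distribution to a standard Brownian motion.}

Put $\eps=1/\sqrt{s}$. Compensating the jumps listed in Section~\ref{sec:model} gives
\begin{align}
D\seq(t)&=D\seq(0)+\int_0^t\bigl((D\seq)^--\beta-\gamma U\seq\bigr)\dd r+M\seq(t),\label{eq:D}\\
U\seq(t)&=U\seq(0)+\int_0^t\bigl((1-\beta\eps)\ind{D\seq<0}-(1+\gamma\eps)U\seq\bigr)\dd r+K\seq(t),\label{eq:U}
\end{align}
with martingales $M\seq$ and $K\seq$. Each jump changes $D\seq$ by $\pm\eps$ and $U\seq$ by at most $\eps^2$, so
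\[
\langle M\seq\rangle(t)=2t-\eps\int_0^t\bigl((D\seq)^-+\beta-\gamma U\seq\bigr)\dd r\le(2+\gamma)t,
\qquad \langle K\seq\rangle\le\eps^2\langle M\seq\rangle .
\]
Fix $T$ and take suprema over $[0,T]$. By Doob's inequality, $\sup|K\seq|\to0$ in probability and $\sup|M\seq|$ is bounded in probability. By Gronwall's inequality applied to \eqref{eq:D}, $\sup|D\seq|$ is bounded in probability too. Hence $\langle M\seq\rangle(t)\to2t$, and the martingale central limit theorem applies. The integrals in \eqref{eq:D} and \eqref{eq:U} have Lipschitz constants on $[0,T]$ that are bounded in probability. Therefore $(Z\seq,M\seq)$ is tight, with continuous limit points.

Take a subsequential limit $(Z,\sqrt2B)$. By Skorokhod's representation we may assume that the convergence is almost sure and locally uniform. The variables $M\seq(t)$ are bounded in $L^2$, so $B$ is a martingale in the filtration generated by $(Z,B)$. By L\'evy's characterization it is a Brownian motion in that filtration. Passing to the limit in \eqref{eq:D} gives the first equation of \eqref{eq:sde}. Thus $D$ is a continuous semimartingale with quadratic variation $2t$, and by the occupation times formula \cite[Corollary~VI.1.6]{RY} it spends zero time at $0$. Consequently $\ind{D\seq(t)<0}\to\ind{D(t)<0}$ for almost every $t$. Bounded convergence in \eqref{eq:U} gives the second equation. \qed

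\section{Proof of Lemma~\ref{lem:unique}}\label{app:unique}

We use Girsanov's theorem \cite[Section~VIII.1]{RY} in the following form. \emph{If $\theta$ is progressively measurable and $\int_0^\infty\theta^2\,\dd t$ is bounded by a constant, then $V=B+\int_0^\cdot\theta\,\dd t$ is an $(\F_t)$-Brownian motion under an equivalent probability measure $\mathbb{Q}$. This measure agrees with $\Prob$ on $\F_0$, and}
\begin{equation}\label{eq:density}
\frac{\dd\Prob}{\dd\mathbb{Q}}=\exp\Bigl(\int_0^\infty\theta\,\dd V-\frac12\int_0^\infty\theta^2\,\dd t\Bigr).
\end{equation}

(i) Fix $T$ and take $\theta(t)=-\gamma U(t)\ind{t\le T}/\sqrt2$. On $[0,T]$ the equations \eqref{eq:sde} become
\begin{align}
D(t)&=D(0)+\int_0^t(D^--\beta)\,\dd r+\sqrt2\,V(t),\label{eq:Dfree}\\
U(t)&=\e^{-t}U(0)+\int_0^t\e^{r-t}\,\ind{D(r)<0}\,\dd r .\label{eq:memory}
\end{align}
The drift in \eqref{eq:Dfree} is Lipschitz. So these equations determine first $D$ and then $U$ as fixed, measurable, non-anticipating functions of $(Z(0),V)$. The density \eqref{eq:density} is then also a fixed function of $(Z(0),V)$. Under $\mathbb{Q}$, the Brownian motion $V$ is independent of $\F_0$. Hence the $\Prob$-law of $Z$ on $[0,T]$ given $\F_0$ is a measurable function of $Z(0)$, the same for all solutions. Conversely, starting from a point $z$ and Wiener measure for $V$, formulas \eqref{eq:density}--\eqref{eq:memory} define laws that are consistent in $T$ and give a solution from $z$. The last assertion of (i) follows because $Z(t+\cdot)$ is a solution for the filtration $(\F_{t+\cdot})$.

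(ii) Consider the long-run fraction of busy time,
\[
A=\limsup_{T\to\infty}\frac1T\int_0^T\ind{D(t)\ge0}\,\dd t,
\]
and let $h(z)$ be its mean under $\Prob_z$. Take any stationary solution. Since $A$ is invariant under time shifts, (i) gives $\E[A\mid\F_t]=h(Z(t))$. By stationarity and martingale convergence,
\[
\E\bigl[h(Z(0))^2\bigr]=\lim_{t\to\infty}\E\bigl[h(Z(t))^2\bigr]=\E[A^2].
\]
So the conditional variance of $A$ given $\F_0$ vanishes. In particular, there are a point $z=(d,u)$ and a constant $p$ with $\Prob_z(A=p)=1$.

We show that the same holds from any other point $\tilde z=(\tilde d,\tilde u)$. Let $(D,U)$ be a solution from $z$, driven by $B$. Put
\[
\tilde D(t)=D(t)+(\tilde d-d)(1-t)^+,
\]
and define $\tilde U$ from $\tilde u$ and $\tilde D$ by \eqref{eq:memory}. Then $(\tilde D,\tilde U)$ starts at $\tilde z$ and satisfies \eqref{eq:sde} with $B+\int_0^\cdot\theta\,\dd t$ in place of $B$, where now
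\[
\sqrt2\,\theta(t)=(d-\tilde d)\ind{t<1}+D(t)^--\tilde D(t)^-+\gamma\bigl(\tilde U(t)-U(t)\bigr).
\]
Since $\tilde D=D$ after time $1$, we have $|\tilde U(t)-U(t)|\le\e^{1-t}$, and so $|\theta(t)|\le(2|d-\tilde d|+\gamma)\e^{1-t}$. By Girsanov's theorem and (i), $(\tilde D,\tilde U)$ has law $\Prob_{\tilde z}$ under an equivalent measure. The paths $D$ and $\tilde D$ give the same value of $A$, so $\Prob_{\tilde z}(A=p)=1$.

Thus $A=p$ almost surely for every solution. For a stationary solution, Birkhoff's ergodic theorem gives $\Prob(D(0)\ge0)=\E[A]=p$. \qed

\end{document}
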